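\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mmse}{\mathrm{mmse}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Bayes-optimal Zero-shot Denoising via Compression:\\ Why overlapping patches remove the factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal lossy compression of a noisy signal behaves like a draw from the posterior, so its squared error is twice the Bayes optimum. The Zero-Shot Neural Compression Denoiser (ZS-NCD) trains a compression code on the patches of one noisy image and averages the overlapping reconstructions. We prove that this averaging removes the factor of two. For every stationary ergodic image, and a class of noise models that includes Gaussian and Poisson noise, every code that minimizes the likelihood-based training objective to within a constant attains the minimum mean squared error, as the image size and then the patch size grow. Moreover, the reconstructions covering a pixel recover its whole posterior distribution. The rate penalty is explicit, with $\lambda=2\sigma^2$ for Gaussian noise. The reason is that near-optimality forces a deterministic code to make uncorrelated errors on overlapping patches. This is a second-order effect, and reaching the rate-distortion limit is not enough. For memoryless images and patches of $K$ pixels, an optimization error of $o(\log K)$ nats per patch guarantees Bayes optimality, and no positive multiple of $\log K$ does.
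\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
A compression-based denoiser applies a lossy code to a noisy image and returns the reconstruction. The method needs no explicit image model, but it has a known ceiling. Donoho~\cite{donoho} found that ideal compression at the noise level acts as a posterior sampler. Its mean squared error is therefore twice the minimum mean squared error (MMSE), a loss of 3\,dB. Later work established this behavior for rate-distortion-achieving codes and general classes of sources and channels~\cite{wo,sow}.

\paragraph{From posterior samples to posterior means}
Zafari, Chen and Jalali~\cite{zcj} introduced ZS-NCD. It fits an entropy-constrained code to the patches of a single noisy image, reconstructs every patch, and averages the results at each pixel. Their theory concerns a fixed code applied once, and they leave the analysis of codes learned from the noisy image open. They also report that averaging gains more than 2\,dB in one experiment, which they relate to ensembling.

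This suggests that averaging might recover the whole 3\,dB. It would, if the reconstructions of a pixel were independent posterior samples. However, they come from one deterministic map applied to largely the same data, and nothing in the objective asks them to differ. We show that accurate optimization is what makes them differ.

\paragraph{Paper contributions}
\begin{itemize}
\item \textbf{Bayes optimality of the zero-shot method.} Every near-minimizer of the training objective asymptotically attains the MMSE and recovers the posterior law of each pixel, without knowledge of the source (Theorem~\ref{thm:main}). No mixing assumption is needed.
\item \textbf{The required optimization accuracy.} For memoryless sources, the tolerance is exactly $o(\log K)$ nats per patch (Theorem~\ref{thm:sharp}).
\item \textbf{A decorrelation principle for codebooks.} In any codebook, words that describe two overlapping patches with nearly optimal length have nearly orthogonal deviations from the posterior mean (Theorem~\ref{thm:chaos}).
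\end{itemize}

\section{Related work}

\paragraph{Compression-based denoising}
Weissman and Ordentlich~\cite{wo} identified the local statistics of good codes applied to noisy data. Song, \"Ozg\"ur and Weissman~\cite{sow} treated general discrete channels, with the negative log-likelihood as distortion. Under a mixing condition they found the exact loss, which is twice the MMSE for squared error. Our Lemma~\ref{lem:typ} is a uniform version of this posterior-sampling property. The property concerns one reconstruction, and Theorem~\ref{thm:sharp} shows that it does not determine the effect of averaging.

\paragraph{Universal denoising}
Other algorithms are known to attain the Bayes risk without knowing the source. They count noisy contexts and invert the channel~\cite{dude,sw}, or follow compression by a second pass that counts contexts~\cite{wo,jw}. Our result is that ZS-NCD attains it with neither step. Averaging over shifts goes back to cycle spinning~\cite{cd} and to the re-application of JPEG~\cite{nos}. We know of no earlier proof that it turns a compressor into a Bayes estimator.

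\paragraph{Redundancy and posterior correlations}
Redundancy terms of the form $\frac12\log K$ are familiar in lossy coding and channel simulation~\cite{zyw,srw,fhal}. Lemma~\ref{lem:code} uses a Poisson codebook in the spirit of~\cite{leg}, and our comparison of two codes resembles competitive optimality~\cite{cover}. Lemma~\ref{lem:count} uses a discrete form of Kato's inequality~\cite{kato}. Lemma~\ref{lem:cov} plays the role of the pinning lemma~\cite{mont}, and its proof parallels the square-root bound on the total influence of monotone functions. Theorem~\ref{thm:chaos} is analogous to chaos in random optimization~\cite{chat}, although our codebooks are arbitrary. The counterexample uses markers, a standard device of ergodic theory.

\section{Zero-shot compression-based denoising: Theoretical foundations}

\paragraph{Image and noise model}
Let $X=(X_j)_{j\in\Zd}$ be stationary and ergodic, with values in a compact set $\Xc\subset[0,1]$. Given $X$, the observations $Y_j$ are independent, with density $w(\cdot|X_j)$ relative to a probability measure $\rho$ on a closed set $\Yc\subset\mathbb R$. For a law $\nu$ on $\Xc$, write $p_\nu=\int w(\cdot|x)\nu(dx)$. Logarithms are natural. We assume:
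\begin{itemize}
\item[(N1)] $w$ is positive and continuous, $\log w(\cdot|x)$ is $L$-Lipschitz for every $x$, and $\int e^{t|y|}\rho(dy)<\infty$ for all $t$.
\item[(N2)] Distinct laws $\nu$ give distinct output laws $p_\nu\,d\rho$.
\end{itemize}
These conditions hold for additive white Gaussian noise (AWGN), with $\rho=\mathcal N(0,\sigma^2)$. They hold for $\mathrm{Poisson}(\alpha x)$ noise when $\min\Xc>0$, with $\rho=\mathrm{Poisson}(\alpha)$. They also hold for finite channels with positive entries and linearly independent rows. The benchmark is
\[
\mmse=\E\Var(X_0\mid Y),
\]
the risk of an oracle that knows the source law and sees the entire field $Y$.

\paragraph{The zero-shot denoiser}
The denoiser sees $Y$ on a cube of $n=N^d$ pixels. Write $\mathbf x,\mathbf y$ for the restrictions of $X,Y$ to this cube. Let $\Lambda=\{0,\dots,k-1\}^d$ and $K=k^d$. Let $\Ic$ be the set of $t$ for which $t+\Lambda$ lies in the image, and let $Y^t=(Y_{t+j})_{j\in\Lambda}$. Define $X^t$ likewise.

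A \emph{code} consists of a countable latent set $\Cc$, a measurable encoder $f:\Yc^\Lambda\to\Cc$, a decoder $g:\Cc\to\Xc^\Lambda$, and an entropy model $q:\Cc\to(0,1]$ with $\sum q\le1$. With $c^t=g(f(Y^t))$, the training objective is
\begin{equation}\label{eq:J}
J(f,g,q)=\frac1{|\Ic|}\sum_{t\in\Ic}\Big(-\sum_{j\in\Lambda}\log w(Y_{t+j}|c^t_j)-\log q(f(Y^t))\Big).
\end{equation}
This is the objective of~\cite{zcj}, normalized per patch, with likelihood distortion and unit weight on the rate. A code is \emph{$\eta$-optimal} if its objective is within $\eta$ of the infimum over all codes. The trained code may be any measurable function of $\mathbf y$ and independent randomness. Its size is unrestricted.

Let $\Ic_i=\{t\in\Ic:i\in t+\Lambda\}$. The histogram of the reconstructions of pixel $i$, and the ZS-NCD output, are
\[
\hat\nu_i=\frac1{|\Ic_i|}\sum_{t\in\Ic_i}\delta_{c^t_{i-t}},\qquad \hat x_i=\int x\,\hat\nu_i(dx).
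\]

\paragraph{Theoretical analysis}
Write $Z_{N,k}\rightsquigarrow z$ if $\lim_{k\to\infty}\limsup_{N\to\infty}|Z_{N,k}-z|=0$. Let $d_W$ denote the Wasserstein-1 distance. The proofs are in Appendix~\ref{app}.

\begin{theorem}[Bayes optimality]\label{thm:main}
Fix $\eta<\infty$, and suppose that the trained code is $\eta$-optimal for every $N$ and $k$. Then, almost surely,
\[
\frac1n\|\hat{\mathbf x}-\mathbf x\|_2^2\rightsquigarrow\mmse,
\qquad
\frac1n\sum_i d_W\big(\hat\nu_i,\P(X_i\in\cdot\mid Y)\big)\rightsquigarrow0 .
\]
Before averaging, the same reconstructions satisfy
\[
\E\frac1{K|\Ic|}\sum_{t\in\Ic}\|c^t-X^t\|_2^2\rightsquigarrow2\,\mmse .
\]
\end{theorem}

\begin{remark}
For a continuous loss on a compact action space, the expected loss is uniformly continuous in the law of the pixel. Hence the best action for $\hat\nu_i$ asymptotically attains the Bayes risk. For example, the median of the overlapping reconstructions is optimal for absolute error. On a finite alphabet, their plurality vote is optimal for Hamming loss. No retraining is needed.
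\end{remark}

\begin{corollary}[AWGN]\label{cor}
For noise $\mathcal N(0,\sigma^2)$, minimizing \eqref{eq:J} is equivalent to minimizing squared error plus $\lambda=2\sigma^2$ times the rate in nats. In the setting of Theorem~\ref{thm:main}, almost surely,
\[
\frac1{K|\Ic|}\sum_{t}\|Y^t-c^t\|_2^2\rightsquigarrow\sigma^2,\qquad
\frac1n\|\mathbf y-\hat{\mathbf x}\|_2^2\rightsquigarrow\sigma^2-\mmse .
\]
Any estimator $\tilde{\mathbf x}$ with $\E\|\mathbf y-\tilde{\mathbf x}\|_2^2=n\sigma^2$ has per-pixel risk at least $\mmse+(\sigma-\sqrt{\sigma^2-\mmse})^2$.
\end{corollary}

Reaching the rate-distortion limit corresponds to $\eta=o(K)$. The next result shows that this is far from sufficient.

\begin{theorem}[Sharp tolerance]\label{thm:sharp}
Let $X$ be i.i.d.\ with $\mmse>0$.
\begin{itemize}
\item[(i)] The conclusions of Theorem~\ref{thm:main} hold whenever $\eta=\eta_k=o(\log K)$.
\item[(ii)] For every $\theta>0$ there is $\Delta>0$ such that, for every large $k$, some choice of $(\theta\log K)$-optimal codes has
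\[
\liminf_{N\to\infty}\frac1n\E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\mmse+\Delta .
\]
\end{itemize}
\end{theorem}

The positive results rest on a property of \emph{codebooks} $(\Cc,g,q)$ that does not involve the encoder. From now on we identify a latent symbol with its decoded word $c$, allowing repeated words. For $U\subset\Lambda$, let $p_U$ be the density of $Y_U$ relative to $\rho^{U}$, and let $W_c(y_U)=\prod_{j\in U}w(y_j|c_j)$. Define the \emph{score} and the \emph{list}
\[
s_U(c;y)=\log\frac{\sqrt K\,q(c)W_c(y_U)}{p_U(y_U)},\qquad s=s_\Lambda,\qquad \Lc_\tau(y)=\{c:s(c;y)\ge-\tau\}.
\]
The list is finite. It contains the words that describe $y$ in at most $-\log p_\Lambda(y)+\frac12\log K+\tau$ nats.

\begin{theorem}[Decorrelation]\label{thm:chaos}
Fix $\epsilon>0$ and a continuous $h:\Xc\to[0,1]$, and put $m_j=\E[h(X_j)\mid Y]$. Let $\tau$ be fixed. If $X$ is i.i.d., allow $\tau=o(\log K)$. Then, as $k\to\infty$,
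\[
\E\max_{c\in\Lc_\tau(Y^0),\;c'\in\Lc_\tau(Y^u)}\Big|\frac1K\sum_{j\in\Lambda\cap(u+\Lambda)}\big(h(c_j)-m_j\big)\big(h(c'_{j-u})-m_j\big)\Big|\to0,
\]
uniformly over codebooks and shifts with $\epsilon k\le\|u\|_\infty\le(1-\epsilon)k$. An empty maximum is zero.
\end{theorem}

Informally, $\frac12\log K$ is the cost of confining a log-likelihood ratio, which fluctuates on the scale $\sqrt K$, to a bounded window. The pixels outside the overlap already incur this whole cost. A word whose error can be predicted from the overlap costs a further multiple of $\log K$, which a nearly optimal code cannot afford.

\section{Consequences for ZS-NCD}

\paragraph{Setting the hyperparameter $\lambda$}
The rule in~\cite{zcj} tunes $\lambda$ until the residual of the averaged image is $\sigma^2$. By Corollary~\ref{cor}, this target is incompatible with Bayes optimality when $\mmse>0$. It is the residual before averaging that tends to $\sigma^2$.

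If the rate is measured in bits, our value is $\lambda=2\sigma^2\log2$. For $\sigma=15,25,50$ this gives $312$, $866$ and $3466$. The values used for the grayscale Set11 images in~\cite{zcj} are $300$, $850$ and $3000$.

\paragraph{Effect of overlapping patch aggregation}
When $\mmse>0$, the limiting gain from averaging is $10\log_{10}2\approx3.01$\,dB. The gain reported in~\cite{zcj} for \emph{Parrot}, relative to the best single position in the patch, is $2.24$\,dB. Those experiments use small patches and a fixed architecture, so both comparisons are only consistency checks.

\section{Conclusions}

A nearly optimal code learned from one noisy image, followed by averaging over overlapping patches, is an asymptotically Bayes-optimal denoiser. The results give no convergence rate in $N$, and they do not show that gradient descent on a particular network reaches the required accuracy. For sources with memory we have proved that bounded optimization error suffices. Whether $o(\log K)$ suffices for all stationary ergodic sources remains open.

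\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

Constants $C$ may depend on $d$, the source, the channel and $h$, but never on $k$ or the codebook. We first record four elementary facts.

\emph{Regularity.} By (N1), $|\log w(y|x)|$ and $|\log p_\nu(y)|$ are at most $G(y)=C(1+|y|)$, and $\chi=\sup_x\int w(y|x)^{-1}\rho(dy)$ is finite. Every score is $2L$-Lipschitz in each $y_j$. The map $\nu\mapsto p_\nu$ is continuous both pointwise and into $L^1(\rho)$.

\emph{Density.} The functions $\mathsf W\psi(x)=\int\psi(y)w(y|x)\rho(dy)$, with $\psi$ bounded, are dense in $C(\Xc)$. Indeed, a signed measure annihilating them has zero mass and zero output, so it vanishes by (N2). Taking products shows that the output law of a random field determines its input law.

\emph{Locality.} Let $\pi_j^U$ be the law of $X_j$ given $Y_{U\setminus\{j\}}$, and let $\pi_j=\pi_j^{\Zd}$. Then
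\begin{equation}\label{eq:loc}
\sup\big\{\E\, d_W(\pi_j^U,\pi_j):\ U\cup\{j\}\supset j+\{-r,\dots,r\}^d\big\}\to0\qquad(r\to\infty).
\end{equation}
To see this, apply $L^2$ martingale convergence to a finite net of Lipschitz functions. Enlarging $U$ can only decrease the $L^2$ error.

\emph{Nondegeneracy.} Define the continuous functions
\begin{align*}
\iota(x,y,\nu)&=\log\frac{w(y|x)}{p_\nu(y)},\qquad m(y,\nu)=\frac{\int h(x)w(y|x)\nu(dx)}{p_\nu(y)},\\
D_1(x,y,\nu)&=\int\min\{1,|\iota(x,v,\nu)-\iota(x,y,\nu)|^2\}\rho(dv),\\
D_2(x,\nu)&=\E\min\{1,|\iota(x,V,\nu)-\iota(x,V',\nu)|^2\},
\end{align*}
where $V,V'$ are independent with density $w(\cdot|x)$. Bayes' rule gives $m_j=m(Y_j,\pi_j)$. Each of $D_1,D_2$ vanishes only if $p_\nu=w(\cdot|x)$ almost everywhere, that is, only if $\nu=\delta_x$. Hence $\mmse>0$ implies
\[
\gamma:=\min\{\E D_1(X_0,Y_0,\pi_0),\ \E D_2(X_0,\pi_0)\}>0 .
\]

\begin{lemma}[Good codebooks]\label{lem:code}
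For every $U\subset\Lambda$ and $\tau\ge0$, some finite codebook satisfies $\P(\max_cs_U(c;Y)<-\tau)\le Ce^{-\tau}$.
\end{lemma}

\begin{lemma}[Listed words are typical]\label{lem:typ}
Fix $\epsilon>0$, an integer $b$ and a bounded continuous function $F$. Let $\tau=o(K)$. Then
\[
\max_{c:\,s_U(c;Y)\ge-\tau}\Big|\frac1{|A|}\sum_{j\in A}F(c_j,Y_j,\pi_j)-\E F(X_0,Y_0,\pi_0)\Big|\to0
\]
in probability. The convergence is uniform over codebooks, sets $U\subset\Lambda$ with $|\Lambda\setminus U|\le b$, and boxes $A\subset\Lambda$ with sides at least $\epsilon k$.
\end{lemma}

\begin{lemma}[Lists are short]\label{lem:count}
Suppose $\mmse>0$. For each $\delta>0$ there is $C_\delta$ with the following property. Fix any $T$ and $b$, and let $k$ be large enough. For every codebook and every $U\subset\Lambda$ with $|\Lambda\setminus U|\le b$, there is an event $\Omega$ with $\P(\Omega)\ge1-\delta$ such that
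\[
\E\big[\one_\Omega\,\#\{c:s_U(c;Y)\ge t\}\big]\le C_\delta e^{-t}\qquad\text{for all }t\ge-T.
\]
\end{lemma}

It will matter that $C_\delta$ does not depend on $T$ or $b$. Call a bounded function $\phi(x,v)$ \emph{elementary} if $\phi(x,v)w(v|x)=\mathsf W\psi_v(x)$ for a uniformly bounded measurable family $(\psi_v)$.

\begin{lemma}[Posterior correlations]\label{lem:cov}
Let $B$ be finite, let $X\in\Xc^B$ have an arbitrary law, and let $Y$ be its channel output. For elementary $\phi$ and measurable $a:\Yc^B\to[-1,1]^B$,
\[
\E\Var\Big(\frac1{|B|}\sum_{j\in B}a_j(Y)\phi(X_j,Y_j)\,\Big|\,Y\Big)\le C_\phi|B|^{-1/4},
\]
where $C_\phi$ depends only on $\phi$ and the channel.
\end{lemma}

\begin{lemma}[Independent pixels]\label{lem:prod}
Suppose $\gamma>0$. Let $A,B$ be disjoint finite nonempty sets, and let $Y_j$, $j\in A\cup B$, be independent with densities $p_{\nu_j}$. Consider countably many words with weights $z(c)>0$ of total mass $Z<\infty$. Put
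\[
s^\circ(c)=\log z(c)+\sum_{j\in A\cup B}\iota(c_j,Y_j,\nu_j),\qquad \kappa=\frac{e^\tau Z}{\sqrt{|A|}},
\]
and let $\Lc^\circ$ be the set of words with $s^\circ(c)\ge-\tau$ and $\sum_{j\in A}D_2(c_j,\nu_j)\ge\gamma|A|/2$. Then $\E|\Lc^\circ|\le C\kappa$. Moreover, for $\delta>0$ and measurable $a^1,\dots,a^l:\Yc^B\to[-1,1]^B$,
\[
\P\Big(\max_{i\le l,\ c\in\Lc^\circ}\Big|\frac1{|B|}\sum_{j\in B}a^i_j(Y_B)\big(h(c_j)-m(Y_j,\nu_j)\big)\Big|>\delta\Big)\le C_\delta\Big(\frac1{|B|}+\frac{l\sqrt\kappa}{|B|^{1/8}}\Big).
\]
The constants do not depend on the laws $\nu_j$.
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem:code}}
\begin{proof}
Let $i(x;y)=\log(W_x(y)/p_U(y))$, and let $t(x)$ be its mean for $y\sim W_x$. By the Efron--Stein inequality, its variance is at most $CK$. We may assume that $M=(e^\tau/15)^{1/2}\ge1$. Let $D$ be the set of integers of absolute value at most $M\sqrt K+1$, so that $|D|\le5M\sqrt K$.

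Draw a Poisson process of points $(x,v)\in\Xc^U\times D$ with intensity $Me^{t(x)+v}\P(X_U\in dx)$. Give the point $(x,v)$ the word $x$ and the weight $e^{-t(x)-v}/(3M|D|)$. The total weight has mean $1/3$.

A point with $v=\lfloor i(x;y)-t(x)\rfloor$ has score at least $\log(\sqrt K/(3M|D|))\ge-\tau$. The number of such points is Poisson with mean at least
\[
\frac Me\,\P\big(|i(X_U;y)-t(X_U)|\le M\sqrt K\ \big|\ Y_U=y\big).
\]
By the Chebyshev and Markov inequalities, this conditional probability is at least $1/2$ outside a set of $y$ of probability at most $C/M^2$. The failure probability therefore has mean at most $C/M^2+e^{-M/(2e)}\le Ce^{-\tau}$. By Markov's inequality, some realization has total weight at most $1$ and failure probability at most $3Ce^{-\tau}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:typ}}
\begin{proof}
By \eqref{eq:loc}, $\pi_j$ can be approximated by a continuous function of finitely many nearby observations. It therefore suffices to treat averages of $F(c_{j+\cdot},Y_{j+\cdot})$, where $F$ is bounded, continuous and depends on finitely many coordinates. We omit the $o(K)$ sites whose window leaves $U$.

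Suppose the claim fails. After changing the sign of $F$ if necessary, there are $\delta>0$ and a sequence of instances in which, with probability at least $\delta$, some word with $s_U\ge-\tau$ has average above $\E F(X,Y)+\delta$. Condition on this event and select the first such word. Let $\tilde\P$ be the resulting law of $(c,Y_U)$. Its density relative to the measure $q(c)W_c(y)\rho^U(dy)$ is at most $\sqrt Ke^\tau/\delta=e^{o(K)}$.

Under $W_c$, the average over $A$ of any bounded local function deviates from its mean by a fixed amount with probability exponentially small in $K$. This follows from the bounded differences inequality, uniformly in $c$. Such deviations therefore have vanishing probability under $\tilde\P$.

Now shift $(c,Y)$ by a uniform site of $A$, extending both arbitrarily outside $U$. The resulting laws are tight. By the previous paragraph, in any limit $(X',Y')$ the field $Y'$ is the channel output of $X'$. The $Y$-marginal of $\tilde\P$ has density at most $1/\delta$ relative to $\P$, so the mean ergodic theorem shows that $Y'$ has the law of $Y$. By the density property, $(X',Y')$ has the law of $(X,Y)$. This contradicts $\E F(X',Y')\ge\E F(X,Y)+\delta$.
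\end{proof}

\subsubsection{Proof of Lemma \ref{lem:count}}
\begin{proof}
Write $p=p_U$. Integrals over $y$ are relative to $\rho^U$. Let $y^{j,v}$ be $y$ with coordinate $j$ replaced by $v$, and define
\begin{align*}
\mathsf L\varphi(y)&=\sum_{j\in U}\int\big(\varphi(y^{j,v})-\varphi(y)\big)\rho(dv),\\
\Dc(R)(y)&=\frac1K\sum_{j\in U}\int\min\Big\{1,\log^2\frac{R(y^{j,v})}{R(y)}\Big\}\rho(dv).
\end{align*}
We have $\mathsf LW_x=W_x\sum_j(w(y_j|x_j)^{-1}-1)$. Under $W_x$ the summands are independent and centered, with variance at most $\chi$. Hence $\|\mathsf L\bar w\|_1\le\sqrt{\chi K}$ for every mixture $\bar w$ of the densities $W_x$.

The operator $\mathsf L$ generates a symmetric Markov semigroup. Thus $\tilde p=\int_0^\infty\sqrt Ke^{-t\sqrt K}e^{t\mathsf L}p\,dt$ is a positive probability density, and $\mathsf L\tilde p=\sqrt K(\tilde p-p)$.

\emph{Step 1: anti-concentration.} Put $\varphi=\bar w-e^z\tilde p$ for a real number $z$. Exchanging $y$ and $y^{j,v}$ gives the identity in
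\begin{align}
0&\le\sum_j\iint|\varphi(y)|\,\one\{\text{exactly one of }\varphi(y),\varphi(y^{j,v})\text{ is positive}\}\,\rho(dv)\nonumber\\
&=-\int_{\varphi>0}\mathsf L\varphi\ \le\ \sqrt K\big(\sqrt\chi+1-e^z\,\P(\varphi(Y)>0)\big).\label{eq:kato}
\end{align}
The last inequality uses $\int_{\varphi>0}e^z\tilde p\le\int\bar w=1$. Taking $\bar w=p$ gives $\P(p/\tilde p>M)\le(\sqrt\chi+1)/M$. Markov's inequality gives $\P(p/\tilde p<1/M)\le1/M$.

Let $R=\bar w/\tilde p$. If $|z-\log R(y)|\le1$, then $|\varphi(y)|\ge\frac12\bar w(y)|z-\log R(y)|$. The indicator in \eqref{eq:kato} equals one when $z$ lies strictly between $\log R(y)$ and $\log R(y^{j,v})$. Integrating \eqref{eq:kato} over $z\in[a-1,a+2]$ therefore gives, for every real $a$,
\begin{equation}\label{eq:anti}
\int\bar w\,\one\{a\le\log(\bar w/\tilde p)\le a+1\}\,\Dc(\bar w/\tilde p)\le\frac{12(\sqrt\chi+1)}{\sqrt K}.
\end{equation}

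\emph{Step 2: the event $\Omega$.} Let $M=2(\sqrt\chi+2)/\delta$. Let $\Omega$ be the event that, at $Y_U$,
\[
\frac1M\le\frac p{\tilde p}\le M,\qquad \Dc(p/\tilde p)\le\frac\gamma8,\qquad \Dc(W_c/p)\ge\frac\gamma2\ \text{ whenever }s_U(c;Y)\ge-T.
\]
The first condition fails with probability at most $\delta/2$. By \eqref{eq:anti} with $\bar w=p$, the probability that the first holds and the second fails is $O(K^{-1/2})$. Also,
\[
\Dc(W_c/p)(Y)=\frac1K\sum_{j\in U}D_1(c_j,Y_j,\pi_j^U),
\]
so the third condition fails with probability $o(1)$, by \eqref{eq:loc} and Lemma~\ref{lem:typ}. Thus $\P(\Omega)\ge1-\delta$ for large $k$.

\emph{Step 3: counting.} Suppose that $\Omega$ holds and $s_U(c;Y)\ge t\ge-T$. Since $\Dc(RR')\le2\Dc(R)+2\Dc(R')$ and $\Dc(1/R)=\Dc(R)$, we have $\Dc(W_c/\tilde p)\ge\gamma/8$. The modified score $\tilde s=\log(\sqrt Kq(c)W_c/\tilde p)$ satisfies $\tilde s\ge t-\log M$ and $p\le M\sqrt Kq(c)W_ce^{-\tilde s}$. Split the range of $\tilde s$ into unit intervals and apply \eqref{eq:anti} with $\bar w=W_c$. This gives
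\[
\P(\Omega,\ s_U(c;Y)\ge t)\le M\sqrt Kq(c)\sum_{i\ge0}Me^{-t-i}\frac{C}{\gamma\sqrt K}\le C_\delta\,q(c)e^{-t}.
\]
Summing over $c$ completes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:cov}}
\begin{proof}
Put $b=|B|$ and $\xi_j=\phi(X_j,Y_j)$. Fix $i$, and let $r(Y)=\E[\xi_i|Y]$. For $j\ne i$, let $r_j=\E[\xi_i|Y_{-j}]$, and let $Y^{(j)}$ be $Y$ with $Y_j$ replaced by an independent sample from $\rho$. The projection property of conditional expectation gives
\begin{align*}
\E(r-r_j)^2\le\E\big(r(Y)-r(Y^{(j)})\big)^2&=\E\big(\xi_i-r(Y^{(j)})\big)^2-\E\big(\xi_i-r(Y)\big)^2\\
&=\E\big[(\xi_i-r(Y))^2\,(w(Y_j|X_j)^{-1}-1)\big].
\end{align*}
The sum of the factors $w(Y_j|X_j)^{-1}-1$ has second moment at most $\chi b$. Hence $\sum_{j\ne i}\E(r-r_j)^2\le C_\phi\sqrt b$, and so $\sum_{j\ne i}\E|r-r_j|\le C_\phi b^{3/4}$.

Next, $\Cov(\xi_i,\xi_j|Y)=\E[(\xi_i-r_j)\xi_j|Y]-(r-r_j)\E[\xi_j|Y]$. Let $p(v|Y_{-j})$ be the conditional density of $Y_j$. Since $\phi$ is elementary, Bayes' rule gives
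\begin{align*}
p(v|Y_{-j})\,\E[(\xi_i-r_j)\xi_j\mid Y_{-j},Y_j=v]&=\E[(\xi_i-r_j)\mathsf W\psi_v(X_j)\mid Y_{-j}]\\
&=\E[(r-r_j)\psi_v(Y_j)\mid Y_{-j}].
\end{align*}
Take absolute values, integrate against $\rho(dv)$, and take expectations. It follows that $\E|\Cov(\xi_i,\xi_j|Y)|\le C_\phi\E|r-r_j|$. Including the diagonal, $\sum_{i,j}\E|\Cov(\xi_i,\xi_j|Y)|\le C_\phi b^{7/4}$, which proves the lemma.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:prod}}
\begin{proof}
We use Esseen's inequality~\cite{ess}. If $\xi_j$ are independent and $\xi_j'$ are independent copies, then
\[
\sup_t\P\Big(\sum_j\xi_j\in[t,t+1]\Big)\le C_0\Big(\sum_j\E\min\{1,(\xi_j-\xi_j')^2\}\Big)^{-1/2}
\]
with an absolute constant $C_0$. Let $p$ be the density of $Y_B$. For a word satisfying the condition on $D_2$, change the law of $Y_A$ to $W_c$ and sum over unit intervals of $s^\circ$. This gives
\begin{equation}\label{eq:first}
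\P(c\in\Lc^\circ\mid Y_B=y)=\frac{z(c)W_c(y)}{p(y)}\,\E_{Y_A\sim W_c}\big[e^{-s^\circ}\one\{s^\circ\ge-\tau\}\big]\le C\kappa\,\frac{z(c)W_c(y)}{Z\,p(y)}.
\end{equation}
Other words never belong to $\Lc^\circ$. Summing over $c$ and averaging over $y$ gives $\E|\Lc^\circ|\le C\kappa$.

Choose $R$ so that an output exceeds $R$ in absolute value with probability at most $\delta/10$, for every input. Outside an event of probability $C_\delta/|B|$, at most $\delta|B|/5$ of the outputs in $B$ do so. The set $\{h(\cdot)w(v|\cdot):|v|\le R\}$ is compact in $C(\Xc)$. By the density property, finitely many functions $\psi$ suffice to build an elementary $\phi$ with $|\phi(x,v)-h(x)|\le\delta/5$ for $|v|\le R$, and $\phi=0$ otherwise.

Fix one function $a=a^i$. Let $H(x,y)=|B|^{-1}\sum_{j\in B}a_j(y)\phi(x_j,y_j)$, and let $\bar H(y)$ be its posterior mean under the prior $\bigotimes_{j\in B}\nu_j$. Call $c$ \emph{bad} for $y$ if $|H(c,y)-\bar H(y)|>\delta/5$. Outside the exceptional event above, a word whose average in the statement exceeds $\delta$ is bad. Put
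\[
F(y)=\sum_{c\text{ bad for }y}\frac{z(c)W_c(y)}{Z\,p(y)},
\]
and let $\bar F$ be the same sum over all words, so that $\E\bar F=1$.

Apply Lemma~\ref{lem:cov} to the equal mixture of the priors $\bigotimes\nu_j$ and $z/Z$. Its output density is $p(1+\bar F)/2$. Its posterior gives mass $1/(1+\bar F)$ to the first component, and mass $F/(1+\bar F)$ to bad words of the second. Writing the variance as half the mean squared difference of two independent samples gives
\[
\Var(H\mid y)\ge(\delta/5)^2F/(1+\bar F)^2 .
\]
Hence $\E[F/(1+\bar F)]\le C_\delta|B|^{-1/4}$, with the expectation taken under $p$. The Cauchy--Schwarz inequality then gives $\E\sqrt F\le C_\delta|B|^{-1/8}$. By \eqref{eq:first},
\[
\P(\Lc^\circ\text{ contains a bad word})\le\E\min\{1,C\kappa F\}\le C_\delta\sqrt\kappa\,|B|^{-1/8}.
\]
A union bound over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chaos}}
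\begin{proof}
If $\mmse=0$, the result follows from Lemma~\ref{lem:typ} with $F=|h(x)-m(y,\nu)|$. Assume that $\mmse>0$.

Let $B^*=\Lambda\cap(u+\Lambda)$ and $A^*=\Lambda\setminus B^*$. The box $B^*$ has sides at least $\epsilon k$, and $|A^*|\ge\epsilon K$. Thus Lemma~\ref{lem:typ} applies to $B^*$ and, by subtraction, to $A^*$. By \eqref{eq:loc}, we may replace $m_j$ in the second factor by $\E[h(X_j)|Y_{u+\Lambda}]$, at cost $o(1)$. For the $i$-th word of $\Lc_\tau(Y^u)$, the second factor is then a vector $a^i\in[-1,1]^{B^*}$ that depends only on $Y_{u+\Lambda}$. Set $a^i=0$ if there is no such word. The maximum in the theorem is bounded, so it suffices to prove convergence in probability.

\textbf{Memoryless sources.} Condition on $Y$ outside $\Lambda$. Apply Lemma~\ref{lem:prod} with $A=A^*$, $B=B^*$, $z=\sqrt Kq$, and $\nu_j$ the law of $X_0$. Then $s^\circ=s$ and $\kappa\le K^{o(1)}$. By Lemma~\ref{lem:typ}, $\Lc^\circ=\Lc_\tau(Y^0)$ with probability $1-o(1)$. This list therefore has at most $l=\lceil K^{1/20}\rceil$ words with probability $1-o(1)$. By stationarity, so does $\Lc_\tau(Y^u)$. The probability bound in Lemma~\ref{lem:prod} is at most $K^{1/20-1/8+o(1)}$, which tends to zero.

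\textbf{General sources.} By Lemma~\ref{lem:count}, the sizes of both lists and the largest score are bounded above in probability. By a union bound, it suffices to prove the following. Fix $R,\delta>0$. Let $\hat c$ be a word chosen as a function of $Y_\Lambda$, and let $a\in[-1,1]^{B^*}$ be a function of $Y_{u+\Lambda}$. Then the event
\[
\mathcal E=\Big\{|s(\hat c;Y)|\le R,\ \ \Big|\frac1{|B^*|}\sum_{j\in B^*}a_j\big(h(\hat c_j)-m_j\big)\Big|>2\delta\Big\}
\]
has probability $o(1)$. We reduce this to a problem with finitely many independent pixels.

\emph{Step 1: sampled pixels are nearly independent.} Fix a large integer $b$. Independently of $Y$, draw $b$ uniform sites from $A^*$ and $b$ from $B^*$. Call these samples $A$ and $B$, and put $S=A\cup B$. As $k\to\infty$, their mutual distances and their distances to the boundary of $\Lambda$ tend to infinity in probability. In particular, we may assume that they are distinct.

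For $j\in S$, let $\nu_j=\pi_j^{\Lambda\setminus S}$. By \eqref{eq:loc}, $d_W(\nu_j,\pi_j)\to0$ in probability. Expand the density of $Y_S$ given $Y_{\Zd\setminus S}$ by the chain rule. Each factor has the form $p_{\pi_j^{U}}$, where $U$ contains a large punctured neighborhood of $j$. This conditional density is therefore within $o(1)$, in mean $L^1$ distance, of $p^\circ=\prod_{j\in S}p_{\nu_j}$. The same expansion given $Y_{\Lambda\setminus S}$ shows that
\begin{equation}\label{eq:split}
s(c;Y)=s_{\Lambda\setminus S}(c;Y)+\sum_{j\in S}\iota(c_j,Y_j,\nu_j)+o_{\P}(1),
\end{equation}
with an error term that does not depend on $c$.

\emph{Step 2: the relevant words have small total weight.} Given $Y$, the triples $(\hat c_j,Y_j,\pi_j)$, $j\in S$, are independent draws from the empirical laws on $A^*$ and $B^*$. On $\mathcal E$, Lemma~\ref{lem:typ} shows that both laws converge weakly, in probability, to the law of $(X_0,Y_0,\pi_0)$. The $2b$ triples are thus asymptotically i.i.d.\ with this law, and $\nu_j$ may replace $\pi_j$.

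The variable $\iota(X_0,Y_0,\pi_0)$ has finite variance. Let $I$ be its mean. By Chebyshev's inequality and \eqref{eq:split}, outside a part of $\mathcal E$ of probability $O(b^{-1/4})+o(1)$,
\begin{gather}
|s_{\Lambda\setminus S}(\hat c;Y)+2bI|\le b^{5/8},\label{eq:window}\\
\sum_{j\in A}D_2(\hat c_j,\nu_j)\ge\frac{\gamma b}2,\qquad
\Big|\frac1b\sum_{j\in B}a_j\big(h(\hat c_j)-m(Y_j,\nu_j)\big)\Big|>\delta.\label{eq:sample}
\end{gather}
For the last inequality we used that $B$ is a uniform sample from $B^*$, and that $m(Y_j,\nu_j)=m_j+o_\P(1)$.

Keep only the words satisfying \eqref{eq:window}, with weights $z(c)=\exp s_{\Lambda\setminus S}(c;Y)$. This family and its total weight $Z$ are determined by $S$ and $Y_{\Lambda\setminus S}$. Fix $\delta'>0$, and apply Lemma~\ref{lem:count} with $U=\Lambda\setminus S$ and $T=2b|I|+b^{5/8}$. Each unit interval of scores contributes at most $eC_{\delta'}$ to $\E[\one_\Omega Z]$. Thus $\E[\one_\Omega Z]\le C_{\delta'}b^{5/8}$, and for large $k$,
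\[
\P(Z>b^{2/3})\le\delta'+C_{\delta'}b^{-1/24}.
\]

\emph{Step 3: conclusion.} Suppose that $|s(\hat c;Y)|\le R$, that \eqref{eq:window} and \eqref{eq:sample} hold, and that the error in \eqref{eq:split} is at most $1$. Then the event in Lemma~\ref{lem:prod} occurs for the retained words, with $\tau=R+1$ and $l=1$.

Condition on $S$ and $Y_{\Zd\setminus S}$. The retained words and their weights are now fixed. The vector $a$ depends only on $Y_B$, because $A$ is disjoint from $u+\Lambda$. By Step 1, we may give $Y_S$ the density $p^\circ$, at cost $o(1)$. If $Z\le b^{2/3}$, then $\kappa\le e^{R+1}b^{1/6}$, and Lemma~\ref{lem:prod} gives a probability $O(b^{1/12-1/8})$. Altogether,
\[
\limsup_{k\to\infty}\P(\mathcal E)\le\delta'+C_{R,\delta,\delta'}\,b^{-1/24}.
\]
Let $b\to\infty$ and then $\delta'\to0$. All estimates are uniform in the codebook and in $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
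\begin{proof}
\emph{Step 1: trained words have high scores.} Let $s_t=s(f(Y^t);Y^t)$. Up to a term that does not depend on the code, $J=-|\Ic|^{-1}\sum_ts_t$. Fix $\tau\ge1$, and let $s^*(y)$ be the best score in the codebook of Lemma~\ref{lem:code}, with $U=\Lambda$.

Merge that codebook with the trained one and halve all weights. Encode each patch by the better of its trained word and its best new word. Comparing with this code, $\eta$-optimality gives
\[
\frac1{|\Ic|}\sum_t\big(s^*(Y^t)-s_t\big)_+\le\eta+\log2 .
\]
By Markov's inequality and the ergodic theorem, almost surely,
\begin{equation}\label{eq:frac}
\limsup_{N\to\infty}\frac{\#\{t\in\Ic:s_t<-2\tau\}}{|\Ic|}\le\zeta:=Ce^{-\tau}+\frac{\eta+\log2}\tau .
\end{equation}

\emph{Step 2: passing to the source law.} Fix $k$ and $h$, and let $V=\{-k,\dots,2k\}^d$. Almost surely, the empirical law of $(Y_{t+j},m_{t+j})_{j\in V}$ over $t\in\Ic$ converges weakly to the law of $(Y_j,m_j)_{j\in V}$. Fix such a realization, and with it the trained codes. We can couple a uniform $t\in\Ic$ with a fresh copy $(Y'_j,m'_j)_{j\in V}$ so that the two vectors differ by $o_\P(1)$ as $N\to\infty$.

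Scores are $2L$-Lipschitz in each coordinate, for every codebook. Hence, for each $u$ with $\|u\|_\infty<k$, the words $c^t$ and $c^{t+u}$ belong to the corresponding lists $\Lc_{2\tau+1}$ of $Y'$, except with probability $2\zeta+o(1)$. Lemma~\ref{lem:typ} and Theorem~\ref{thm:chaos} are uniform over codebooks, so they apply to the trained codebook and the fresh copy.

\emph{Step 3: averaging.} Let $\hat h_i=\int h\,d\hat\nu_i$. Ignoring boundary terms, which vanish as $N\to\infty$,
\[
\frac1n\sum_i(\hat h_i-m_i)^2=\frac1K\sum_{\|u\|_\infty<k}\frac1{|\Ic|}\sum_t\frac1K\sum_{j\in\Lambda\cap(u+\Lambda)}\big(h(c^t_j)-m_{t+j}\big)\big(h(c^{t+u}_{j-u})-m_{t+j}\big).
\]
There are at most $2^dK$ shifts. At most $(C\epsilon+o(1))K$ of them fall outside the range of Theorem~\ref{thm:chaos}. By Step 2 and that theorem,
\[
\limsup_{k\to\infty}\limsup_{N\to\infty}\frac1n\sum_i(\hat h_i-m_i)^2\le C(\epsilon+\zeta).
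\]
Letting $\epsilon\to0$ and $\tau\to\infty$ shows that the left side is zero.

Applying this to finite nets of the $1$-Lipschitz functions $\Xc\to[0,1]$ proves the Wasserstein claim. For $h(x)=x$, the ergodic theorem gives $n^{-1}\sum_i(m_i-X_i)^2\to\mmse$. The triangle inequality then proves the claim about $\hat{\mathbf x}$.

Finally, keep $h(x)=x$. Step 2 and Lemma~\ref{lem:typ}, with $F=(x-m(y,\nu))^2$, give
\[
\frac1{K|\Ic|}\sum_{t,j}(c^t_j-m_{t+j})^2\rightsquigarrow\mmse .
\]
This holds almost surely, and in expectation by boundedness. The trained words are independent of $X$ given $Y$. Hence $\E(c^t_j-X_{t+j})^2=\E(c^t_j-m_{t+j})^2+\mmse$, which proves the last claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
We have $-\log w(y|x)=((y-x)^2-y^2)/(2\sigma^2)$, which gives $\lambda=2\sigma^2$. The first limit follows from Step 2 above and Lemma~\ref{lem:typ}, applied to truncations of $F=(y-x)^2$. The ergodic theorem controls the truncation error uniformly over the words.

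Let $m_j=\E[X_j|Y]$. By orthogonality, $\E(Y_0-m_0)^2=\sigma^2-\mmse$, and the second limit follows from Step 3. Any estimator has risk $\mmse+n^{-1}\sum_i\E(\tilde x_i-m_i)^2$. If its residual is $\sigma^2$, the triangle inequality bounds the last term below by $(\sigma-\sqrt{\sigma^2-\mmse})^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\begin{proof}
(i) Choose $\tau_k=o(\log K)$ with $(\eta_k+1)/\tau_k\to0$. Then $\zeta\to0$ in \eqref{eq:frac}. The proof of Theorem~\ref{thm:main} now applies, using the memoryless case of Theorem~\ref{thm:chaos}.

(ii) We modify a $1$-optimal code so that many patches reconstruct certain blocks identically. Let $\beta,\zeta>0$ be small constants, and let $m_j=\E[X_j|Y]$.

\emph{Markers.} Since $\mmse>0$, condition (N2) provides a set $E$ with $0<\P(Y_0\in E)<1$. Call $i$ a \emph{marker} if $Y_i\notin E$ and $Y_{i-e_1},\dots,Y_{i-le_1}\in E$, where $e_1$ is the first unit vector. These $l+1$ sites form its \emph{string}. Let $l$ be the least integer for which the marker probability $\omega$ is at most $\zeta/K$. For large $k$, we have $l\le C\log K$ and $\omega\ge\P(Y_0\in E)\zeta/K$.

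Two markers cannot have overlapping strings. Hence two given sites are both markers with probability at most $\omega^2$. The \emph{block} of $i$ is $i+\{1,\dots,\lfloor\beta k\rfloor\}^d$, which is disjoint from its string. A patch is \emph{marked} if it contains the string and the block of some marker.

\emph{The code.} Give half the weight to the original code, and use it on unmarked patches. Divide the other half equally among the at most $K$ marker positions. In a marked patch, select the first marker whose string and block it contains, and reconstruct the string by a constant. Encode the block and the remaining pixels separately, each by its best-scoring word. For each, use the codebook of Lemma~\ref{lem:code} with $\tau=2\log K$ and halved weights, together with a constant word of weight $1/2$. Use the same block code at every position.

\emph{Its cost.} Put $r_U=s_U-\frac12\log K=\log(qW_c/p_U)$. For a memoryless source, this quantity is additive under products of codes. For each of the two component codes, $-r_U\le C\log K$ except with probability $CK^{-2}$. Also, $-r_U\le\log2+2\sum_{j\in U}G(Y_j)$ always. The Cauchy--Schwarz inequality gives $\E(-r_U)_+\le C\log K$.

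Conditioning on a marker at a given position does not change the law outside its string. The string itself has conditional expected cost at most $C(l+1)$. Summing over positions gives
\[
\E\big[\one\{\text{marked}\}(-r_{\rm new})_+\big]\le CK\omega\log K\le C\zeta\log K .
\]
For any codebook, $(\max_cr_\Lambda(c;y))_+$ is $2L$-Lipschitz in each coordinate and has mean at most $\E\sum_ce^{r_\Lambda(c;Y)}\le1$. The empirical patch law converges almost surely in Wasserstein distance. Hence the empirical mean of $(r_{\rm old})_+$ is at most $1+o(1)$. It follows that, almost surely,
\[
J_{\rm new}\le\inf J+2+\log2+C\zeta\log K+o(1).
\]
Choose $\zeta$ with $C\zeta<\theta/2$ and $3^d\zeta<1/4$. For large $k$, the new code is then almost surely $(\theta\log K)$-optimal for all large $N$. Whenever it is not, use the original code.

\emph{Its error.} Call a marker \emph{good} if no other marker lies within $\ell_\infty$-distance $k$, and if its block word $c$ has $(c_j-m_j)^2$ averaging at least $\mmse/2$ over the block. Apply Lemma~\ref{lem:typ} with the block as the patch. It shows that a marker is good with conditional probability at least $1-3^d\zeta-o(1)\ge1/2$.

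At least $(1-2d\beta)K$ patches contain the string and the block of a good marker away from the image boundary. All of them output the same block word. Hence $|\hat x_j-c_j|\le2d\beta$ on the block. Choose $\beta$ with $2d\beta\le\sqrt{\mmse/8}$. Then $(\hat x_j-m_j)^2$ averages at least $\mmse/8$ over the block. The blocks of good markers are disjoint, so the ergodic theorem gives
\[
\liminf_{N\to\infty}\frac1n\sum_j(\hat x_j-m_j)^2\ge\frac\omega2\lfloor\beta k\rfloor^d\,\frac{\mmse}8\ge\Delta,
\]
with $\Delta>0$ independent of $k$. Fatou's lemma and the identity $\E(\hat x_j-X_j)^2=\mmse+\E(\hat x_j-m_j)^2$ complete the proof.
\end{proof}

\end{document}
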